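# The Cost of Undermining: Tight Bounds for Expressing NIN-AND Tree Models by Trees of Noisy-OR, Noisy-AND and NOT Gates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Non-Impeding Noisy-AND Tree (NAT) model expresses reinforcement and undermining among $n$ causes while using each cause once. We determine the cost of expressing the same Conditional Probability Table (CPT) by conventional gates. We consider Bayesian network segments whose hidden variables form a tree, and count the links that leave the causes. Every NAT model is expressed exactly by a tree of noisy-MAX and noisy-MIN gates over the effect's domain, with complemented causes allowed, using at most $n(2+\log_2 n)$ such links. We construct NAT models that require $\Omega(n\log n)$ links for exact expression by these gates. The bound allows hidden domains of any size, provided that each link between gates preserves or reverses order.

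For binary hidden variables of polylogarithmic in-degree, we prove a bound of $\Omega(n\log n/\log\log n)$ in two further settings. One is exact expression with arbitrary CPTs. The other is approximation to any fixed error below $1/2$, with CPTs that increase or decrease in each hidden parent. With ternary hidden variables, $n$ links suffice for the same models.

**Keywords:** Bayesian networks, causal independence models, NAT models, noisy-MAX, parent divorcing, formula size.

## 1. Introduction

Causal independence models keep the CPTs of a Bayesian Network (BN) small by describing how causes interact. In noisy-OR [1] and noisy-MAX [2], causes reinforce each other. NAT models [3, 4] also allow them to undermine each other. Xiang and Jin [5] showed that NAT models are strictly more expressive than a single noisy-MAX. They also argued that combining noisy-OR and noisy-AND gates does not yield a NAT, and that complementing causes does not help. Their Multiplicative Factorization (MF) gives most internal variables one more value than the effect. The later conversion of NAT models into BN segments [6] uses an extra value as well.

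These results leave open how large the advantage of NAT models is, and what the extra value is worth. Both are questions about size, since noisy AND-OR-NOT networks of exponential size express every binary CPT [7]. We study them for *tree networks*. These generalize parent divorcing [8] by letting a cause feed any number of gates. The size of a tree network is the number of links leaving the causes.

Deterministic binary tree networks are Boolean formulas, so the closest earlier lower bounds concern formula size. Krichevskii [9] proved $\Omega(n\log n)$ for the threshold-2 function over AND, OR and NOT. Fischer, Meyer and Paterson [10] proved $\Omega(n\log n)$ for most symmetric functions over all two-input gates. The Hodes–Specker theorem [11] covers every finite basis and yields $\Omega(n\log\log n)$ [12]. Nechiporuk's method [13] gives only a linear bound for our models, which have $2^{O(s)}$ subfunctions on any $s$ causes. We know of no earlier superlinear bound for NAT models.

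Table 1 summarizes our contributions. The first row recasts the extra value of [5, 6]. The other rows show that the expressiveness result of [5] can be strengthened to a logarithmic separation from whole trees of gates, and no further.

*Table 1: Worst-case size of a tree network for a NAT model with $n$ causes and $\eta+1$ effect values. The last three rows take $\eta=1$. Terms are defined in Sec. 2.*

| Hidden variables and their CPTs | Accuracy | Lower bound | Upper bound |
|---|---|---|---|
| $\eta+2$ values, noisy-MAX, unrestricted links | exact | $n$ | $n$ |
| any domains, noisy-MAX/MIN, order-preserving or order-reversing links | exact | $\Omega(n\log n)$ | $O(n\log n)$ |
| binary, signed, fixed in-degree | exact | $\Omega(n\log n)$ | $O(n\log n)$ |
| binary, signed, polylogarithmic in-degree | fixed error $<1/2$ | $\Omega(n\log n/\log\log n)$ | $O(n\log n)$ |
| binary, arbitrary, polylogarithmic in-degree | exact | $\Omega(n\log n/\log\log n)$ | $O(n\log n)$ |

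Our proofs take from [10, 11] the idea of fixing variables according to whether subformulas share them. The new ingredient is a way to *activate* causes that disables part of the competing network while leaving a large NAT intact.

Sec. 2 defines the models, and Sec. 3 proves the upper bounds. Sec. 4 presents the hard NAT models. The lower bounds are proved for signed CPTs in Sec. 5 and for arbitrary CPTs in Sec. 6. Sec. 7 derives the worst-case sizes.

## 2. NAT Models and Tree Networks

Let $e\in\{0,\dots,\eta\}$ be an effect with causes $c_1,\dots,c_n$. Each cause has one inactive value. A NAT is a tree of *dual* and *direct* gates that alternate in type, and each cause feeds exactly one gate. The output gate is at level 1, and $L$ denotes the number of levels.

We use a sampling form of the model. Each active cause $c_i$ independently draws an outcome $y_i\in\{0,\dots,\eta\}$ from the single-causal distribution of its value. An inactive cause has $y_i=\bot$. A dual gate returns the maximum of its inputs other than $\bot$, and a direct gate returns their minimum. A gate returns $\bot$ if all its inputs are $\bot$. The effect is the value of the output gate, with $\bot$ read as 0.

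By independence, probabilities of being below a threshold multiply at a dual gate, and probabilities of reaching it multiply at a direct gate. These are the defining Eqns. (10) and (9) of [5]. For $\eta=1$, the two operations are Sobociński's three-valued connectives [14].

**Definition 1.** A *tree network* is an acyclic BN segment whose *nodes* are an output variable and some hidden variables. Each node has a CPT given its parents, which are causes or hidden variables. Each hidden variable has exactly one child. A link from a cause is a *clink*, and the *size* of the network is its number of clinks.

The *subtree* of a node $g$ consists of $g$, its hidden ancestors, and the links into them. It is a tree network with output $g$. A cause *crosses* $g$ if it has clinks both inside and outside this subtree. It is *confined* by $g$ if it has a clink inside and none outside.

A network is *binary* if all its nodes are. The *error* of a binary network is the largest difference between its probability of output 1 and that of the NAT model, over all assignments of the causes. Throughout, $b\ge2$ bounds the number of parents of a node.

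**Definition 2.** A binary tree network is *signed* if the following holds for each node $g$ and each hidden parent $h$. The probability $P(g=1\mid\text{parents})$ is nondecreasing in $h$ for all values of the other parents, or nonincreasing in $h$ for all of them.

Thus each link between nodes has a qualitative sign [15]. Dependence on causes is unrestricted.

**Definition 3.** In a *MAX/MIN network*, each node of a tree network has its own finite ordered domain. A parentless node has any distribution. Every other node is the maximum or the minimum of independent contributions, one from each parent. The contribution of a hidden parent is stochastically nondecreasing or stochastically nonincreasing in that parent. The contribution of a cause may depend on the cause arbitrarily.

MAX/MIN networks include all trees of noisy-OR, noisy-AND and NOT gates, with leaks and with unbounded in-degree.

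## 3. Expressing NAT Models by Conventional Gates

Prop. 1 restates the role of the extra value in [5, 6] in terms of noisy-MAX.

**Proposition 1.** *Every NAT model is expressed exactly by a tree network of size $n$ made of noisy-MAX gates, whose hidden variables have $\eta+2$ values.*

Proof: Use one hidden variable per gate. Order its domain as $\bot<0<\dots<\eta$ for a dual gate, and as $\bot<\eta<\dots<0$ for a direct gate. A cause contributes $y_i$, and a hidden parent contributes its own value. Each gate then takes the maximum in its own order. A final link to $e$ maps $\bot$ to 0. □

The links between these gates neither preserve nor reverse order. Theorem 1 removes such links, and the extra value, at a logarithmic cost. It uses the familiar device of treating the largest subtree separately [16].

**Theorem 1.** *Every NAT model is expressed exactly by a MAX/MIN network of in-degree 2, in which each node has $\eta+1$ values and each cause has at most $2+\min(L,\log_2 n)$ clinks. For $\eta=1$, the network is binary and signed.*

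Proof: Let $q_i$ be $y_i$ with $\bot$ read as 0. Let $z_i=\eta$ if $c_i$ is inactive and $z_i=0$ otherwise, and let $\bar z_i=\eta-z_i$. Each occurrence of $q_i$, $z_i$ or $\bar z_i$ below is a separate node with one clink.

For each cause or gate $v$, we build an expression $F_v[w]$. It contains the argument $w$ once, and $q_i$ once for each cause under $v$. It equals $w$ if $v$ has value $\bot$, and equals the value of $v$ otherwise. For a cause, take
$$F_{c_i}[w]=\max(q_i,\min(w,z_i)).$$

Let a gate $v$ have inputs $v_0,\dots,v_r$, where $v_0$ has the most causes. Let $W$ index the causes under $v_1,\dots,v_r$. For a dual and a direct gate, respectively, take
$$F_v[w]=\max\Big(F_{v_0}\big[\min(w,\min_{i\in W}z_i)\big],\,F_{v_1}[0],\dots,F_{v_r}[0]\Big),$$
$$F_v[w]=\min\Big(F_{v_0}\big[\max(w,\max_{i\in W}\bar z_i)\big],\,F_{v_1}[\eta],\dots,F_{v_r}[\eta]\Big).$$
If all causes in $W$ are inactive, both expressions reduce to $F_{v_0}[w]$, as required. Otherwise, every input with value $\bot$ is replaced by the neutral value of the gate, which is again correct.

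Set $e=F_v[0]$ for the output gate $v$, and split each maximum and minimum into two-input nodes. A cause has two clinks, plus one for each gate at which it lies in $W$. At such a gate, the number of causes is at least twice that of the input containing the cause. Hence there are at most $\min(L,\log_2n)$ such gates. □

For binary variables, the network consists of noisy-OR and AND gates over the causes and their complements. The non-equivalence discussed in Sec. 3.2 of [5] therefore depends on limiting how often a cause is used. The rest of this paper locates that limit.

## 4. A Family of Hard NAT Models

### 4.1. The Models

**Definition 4.** For $d\ge2$ and even $L\ge2$, the model $M(d,L)$ has a binary effect and a complete NAT with $L$ levels, $d$ inputs per gate, and a dual output gate. Each of its $n=d^L$ causes has the inactive value $\bot$ and two active values, 0 and 1. Their single-causal probabilities are 0 and 1, so that $y_i=c_i$.

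For an assignment $x$, let $\nu(x)\in\{\bot,0,1\}$ be the value of the output gate. Causes not mentioned by an assignment are inactive, and $\bot$ also denotes the all-inactive assignment. The CPT is given by $f(x)=1$ if $\nu(x)=1$, and $f(x)=0$ otherwise.

Prop. 2 shows that noise does not help to express $f$ exactly.

**Proposition 2.**

1. *If a binary tree network has error below $3^{-n}$ for $M(d,L)$, a deterministic network on the same graph computes $f$. It is signed if the original is.*
2. *Suppose that, for every $x$, a MAX/MIN network outputs its top value with a probability that differs from $f(x)$ by less than $3^{-n}$. Then a deterministic signed binary network of in-degree 2 and the same size computes $f$.*

Proof: (1) Draw independent uniform $r_g\in[0,1)$, and set $g=1$ iff $r_g<P(g=1\mid\text{parents})$. Each draw gives a deterministic network and preserves signs. By the union bound over the $3^n$ assignments, some draw is correct on all of them.

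(2) Generate each contribution and each parentless node from its own uniform number by the quantile function. Fix a draw that is correct everywhere, as above. The contribution of a hidden parent $h$ is now a nondecreasing or nonincreasing function $\phi(h)$.

Let $I$ be an upper or lower interval of the domain of $g$. The event $g\in I$ is the OR or the AND of the events that its contributions lie in $I$. For a hidden parent, $\phi^{-1}(I)$ is again an upper or lower interval, possibly empty. Starting from the top value of the output, we can therefore replace each node by one indicator. This gives a tree of ORs and ANDs over predicates of single causes, which we split into two-input nodes. □

### 4.2. Contexts and Steps

A *block* is a single cause or the set of causes under a dual gate. A block of the latter kind has $d$ *rows*, one for each direct gate feeding the dual gate. Each row consists of $d$ *sub-blocks*.

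Distinct sub-blocks of a block form a *1-line* if they share a row. They form a *0-line* if no two share a row. By the pigeonhole principle,
$$\text{any } md \text{ sub-blocks of a block contain a 1-line and a 0-line, each of length } m. \tag{1}$$

**Definition 5.** A *context* $(U,\rho)$ consists of a nonempty set $U$ of *free* causes and an assignment $\rho$ of the others. It is *faithful* if $f(\rho,x)=\nu(x)$ for every assignment $x\ne\bot$ of $U$. A *refinement* fixes zero or more further causes.

Making free causes inactive preserves faithfulness. Prop. 3 shows that some causes can also be made active.

**Proposition 3.** *Let $(U,\rho)$ be faithful and $a\in\{0,1\}$. Let nonempty sets $V_1,\dots,V_j\subseteq U$ lie in distinct sub-blocks that form an $a$-line. For $i<j$, fix $V_i$ to an assignment $\alpha_i$ with $\nu(\alpha_i)\in\{\bot,a\}$. Leave $V_j$ free and make the rest of $U$ inactive. The resulting context is faithful.*

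Proof: Let $x\ne\bot$ assign $V_j$. If $a=1$, the sub-blocks meet at a direct gate, where 1 is neutral. If $a=0$, they meet at a dual gate, where 0 is neutral. Hence
$$f(\rho,\alpha_1,\dots,\alpha_{j-1},x)=\nu(\alpha_1,\dots,\alpha_{j-1},x)=\nu(x).\qquad\square$$

**Definition 6.** A set $U$ is *spread* if $|U|\ge d^5$ and $U$ lies in a block whose sub-blocks each contain at most $|U|/d^{3/2}$ of its members. A *step* passes from a faithful context with a spread free set $U$ to a faithful refinement with at least $|U|/d^5$ free causes.

Prop. 4 guarantees room for a number of steps proportional to $L$.

**Proposition 4.** *Let $1\le k\le L/60$. Start with at least $n/2$ causes free and the others inactive. However the steps are chosen, the free set can be made spread before each of the first $3k-1$ steps by making some causes inactive.*

Proof: Define
$$\Phi(U)=\max_B\frac{|U\cap B|}{|B|^{3/4}},$$
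where $B$ ranges over blocks. Initially $\Phi\ge n^{1/4}/2\ge d^{15k-1}$.

Suppose $\Phi(U)\ge d^5$, and let $B$ attain the maximum. Replace $U$ by $U\cap B$, which leaves $\Phi$ unchanged. Then $|U|\ge d^5$, so $B$ is not a single cause. Each sub-block $B'$ satisfies
$$|U\cap B'|\le\Phi(U)\,|B'|^{3/4}=|U|/d^{3/2}.$$
Hence $U$ is spread. The next free set lies in $B$, so the step divides $\Phi$ by at most $d^5$. After at most $3k-2$ steps, we still have $\Phi\ge d^9$. □

### 4.3. Cells

Prop. 5 describes networks in which few causes cross any node. Such a network contains many large sets of causes, called *cells*, each of which acts through a single node.

**Proposition 5.** *Let $U$ be spread and $u=|U|$. Consider $t\ge1$ tree networks of in-degree at most $b$, where $\sqrt d\ge2bt$. Suppose that each node of each network is crossed by fewer than $u/d^4$ causes of $U$.*

*Then there is a set $S\subseteq U$ of at least $d^{3/2}/4$ causes, in distinct sub-blocks, with the following property. For each network, the members of $S$ that have a clink in it can be ordered as $c_1,\dots,c_r$ and given cells $V_j\subseteq U$ and nodes $g_j$, such that:*

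1. *$V_j$ contains $c_j$, lies in the sub-block of $c_j$, and has at least $u/d^5$ members.*
2. *Every cause in $V_j$ is confined by $g_j$.*
3. *For $i<j$, no cause in $V_i$ has a clink in the subtree of $g_j$.*

Proof: Put $\tau=u/d^2$. Fix one network, and let $R$ be the set of causes in $U$ that have a clink in it. Repeat the following while $|R|\ge\tau$.

- Among nodes that confine at least $\tau$ members of $R$, choose a node $g$ with a minimal subtree. One exists, since the output node confines all of $R$.
- Record the members of $R$ confined by $g$ as a *piece*.
- Delete from $R$ every cause with a clink in the subtree of $g$.

Each member of the piece is a parent of $g$, is confined by a hidden parent of $g$, or crosses a hidden parent of $g$. By minimality and the crossing assumption, each parent accounts for at most $2\tau$ members. Hence a piece has at most $2b\tau$ members. The pieces are disjoint, so there are at most $d^2$ of them.

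A cell is the intersection of a piece with a sub-block, so there are at most $d^4$ cells. Call a cause in $U$ *bad* if it has a clink in the network but lies in no cell of size at least $u/d^5$. A bad cause remains in $R$ at the end, crosses a chosen node, or lies in a small cell. The number of bad causes is therefore at most
$$\tau+d^2\cdot\frac u{d^4}+d^4\cdot\frac u{d^5}\le\frac{2u}d.$$
Since $d\ge4t$, at least $u/2$ causes are bad for none of the networks.

Select $S$ greedily from these causes. After each selection, discard the sub-block of the selected cause and its piece in each network where it has one. This discards at most $u/d^{3/2}+2bt\tau\le2u/d^{3/2}$ causes. Hence $|S|\ge d^{3/2}/4$.

In each network, give a selected cause its own cell and the node chosen for its piece. Statements 1 and 2 follow. List the causes in the reverse of the order in which their pieces were recorded. Statement 3 then follows from the deletion rule. □

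## 5. Lower Bound for Signed CPTs

For a binary tree network $G$, write $G(x)$ for its probability of output 1, and $p_g(x)$ for the probability that node $g$ equals 1. Given the causes, disjoint subtrees are independent. Hence
$$G(x)=A_g(x)+\sigma_g(x)\,p_g(x),\qquad|\sigma_g(x)|\le1, \tag{2}$$
where $A_g$ and $\sigma_g$ are determined by the network outside the subtree of $g$.

The coefficient $\sigma_g$ is the product of the slopes of the links from $g$ to the output. If $G$ is signed, there is therefore a fixed $s_g\in\{1,-1\}$ with $s_g\sigma_g(x)\ge0$ for all $x$.

Prop. 6 shows that one step either separates the clinks of every free cause or makes the network nearly constant.

**Proposition 6.** *Let $(U,\rho)$ be faithful with $U$ spread. Let $G$ be a signed binary tree network of in-degree at most $b$, in which every cause of $U$ has a clink. Let $m$ be a positive integer with $\sqrt d\ge\max(2b,16m)$. Then there is a step to a context $(V,\rho')$ that satisfies one of the following.*

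- ***Split:*** *Some node of $G$ is crossed by every cause in $V$.*
- ***Freeze:*** *$|G(\rho',x)-G(\rho',\bot)|\le1/m$ for every assignment $x$ of $V$.*

Proof: If at least $|U|/d^4$ free causes cross some node, keep them free and make the others inactive. This is a split. Otherwise, apply Prop. 5 with $t=1$.

For each cell $V_j$ and each assignment $x$ of it, put
$$\delta_j(x)=p_{g_j}(\rho,x)-p_{g_j}(\rho,\bot).$$
Choose $\alpha_j\ne\bot$ to maximize $|\delta_j|$. Classify the cells by the value $\nu(\alpha_j)\in\{0,1\}$ and by whether $s_{g_j}\delta_j(\alpha_j)\ge0$. One of the four classes has at least $d^{3/2}/16\ge md$ cells. Let $a$ be its common value of $\nu(\alpha_j)$. By (1), it contains $m$ cells on an $a$-line. Renumber them $V_1,\dots,V_m$, keeping their order.

For an assignment $x$ of $V_j$, let $Q_j(x)=G(\rho,\alpha_1,\dots,\alpha_{j-1},x)$. By Eqn. (2) and statements 2 and 3 of Prop. 5,
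$$Q_j(x)-Q_j(\bot)=\sigma_j\,\delta_j(x), \tag{3}$$
where $\sigma_j$ does not depend on $x$ and $s_{g_j}\sigma_j\ge0$.

The $m$ increments $Q_j(\alpha_j)-Q_j(\bot)$ are thus all nonnegative or all nonpositive. Since $Q_j(\alpha_j)=Q_{j+1}(\bot)$, their sum is a difference of two probabilities. Hence some increment has absolute value at most $1/m$.

For that $j$, Eqn. (3) and the choice of $\alpha_j$ give $|Q_j(x)-Q_j(\bot)|\le1/m$ for every $x$. Fix $\alpha_1,\dots,\alpha_{j-1}$, leave $V_j$ free, and make the rest of $U$ inactive. By Prop. 3 and the size of $V_j$, this is a step, and it is a freeze. □

Theorem 2 applies Prop. 6 until the entire network is frozen.

**Theorem 2.** *A signed binary tree network of in-degree at most $b$ for $M(d,L)$ has size greater than $nL/120$ in each of the following cases.*

1. *Its error is below $3^{-n}$, and $d\ge256b^2$.*
2. *Its error is at most $1/2-\theta$, where $0<\theta\le1/2$, and $\sqrt d\ge\max(2b,L/\theta)$.*

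Proof: Suppose the size is at most $nL/120$, and put $k=\lfloor L/60\rfloor$. At least $n/2$ causes have at most $k$ clinks. Keep them free and make the others inactive. Every cause has a clink, since its value decides $f$ when it is the only active cause. Hence $k\ge1$.

In case 1, make the network deterministic by Prop. 2 and take $m=2$. In case 2, take $m=\lfloor k/\theta\rfloor+1$, so that $16m\le32k/\theta\le L/\theta$. In both cases, $\sqrt d\ge\max(2b,16m)$.

We maintain nested subtrees $G_1\supset\dots\supset G_t$, where $G_1$ is the whole current network. The invariant is that every free cause has a clink in $G_t$ and in each $G_i\setminus G_{i+1}$. Initially $t=1$. While $t\ge1$, make the free set spread and apply Prop. 6 to $G_t$.

- After a split at $g$, append the subtree of $g$ to the list.
- After a freeze, replace $G_t$ by a parentless node that equals 1 with probability $G_t(\rho',\bot)$. Remove $G_t$ from the list.

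Both operations preserve the invariant and keep the network signed.

After $s$ splits and $q$ freezes, we have $t=1+s-q\ge0$. Each free cause has lost at least $q$ clinks and retains at least $t$. Hence $1+s=q+t\le k$ and $q\le k$, so at most $2k-1$ steps can occur. Prop. 4 allows $3k-1\ge2k$ steps. The process therefore ends with $t=0$, and the final network is constant.

In case 1, a frozen subtree has outputs in $\{0,1\}$ that differ by at most $1/2$. It is thus constant, and replacing it changes nothing. The original network is then constant in the final context. By faithfulness, $f$ takes both values there, which is a contradiction.

In case 2, Eqn. (2) shows that each freeze changes the output probability by at most $1/m$ in the final context. There, the original network is within $k/m<\theta$ of a constant. But it must take one value at most $1/2-\theta$ and another at least $1/2+\theta$. This is again a contradiction. □

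## 6. Lower Bound for Arbitrary CPTs

Without signs, Prop. 6 fails: a parity gate cannot be frozen by fixing some of its inputs. We therefore work on all parts of the network together. If no part can be split or frozen, we show that every part behaves as a parity on some line. A small number of parities cannot detect whether a cause on that line is active.

**Theorem 3.** *Let $d\ge b^4L^2$. A binary tree network with arbitrary CPTs, in-degree at most $b$, and error below $3^{-n}$ for $M(d,L)$ has size greater than $nL/120$.*

Proof: Suppose otherwise, and make the network deterministic by Prop. 2. As before, $k=\lfloor L/60\rfloor\ge1$. We start with at least $n/2$ free causes, each having at most $k$ clinks, and with the others inactive.

*Parts.* We maintain a collection of deterministic binary tree networks called parts. An *open* part has one *hole*, which is a parentless node of unspecified value. It has two outputs, one for each value of the hole. A *closed* part has no hole and one output.

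The invariant is that the list of all outputs determines $f(\rho,x)$ for every assignment $x$ of the free set, including $\bot$. Refining the context preserves this. Initially the only part is the whole network.

A cause with $r\ge1$ clinks in a part receives weight $3r-2$ from it if it is closed, and $3r-1$ if it is open. Other parts give it weight 0. The total weight of a free cause is nonnegative, and it starts at no more than $3k-2$. Each of the following two kinds of step lowers the total weight of every cause that remains free.

*Split.* Suppose that at least $|U|/d^4$ free causes cross a node $g$ of a part $P$. Keep only these causes free, making the others inactive. To *cut* at a node is to make its subtree a separate part and leave a hole in its place.

If $P$ is closed, or its hole lies in the subtree of $g$, cut at $g$. Otherwise, let $z$ be the node where the paths from $g$ and from the hole to the output meet. Make the free causes that are parents of $z$ inactive. Cut at $g$, at $z$, and at every hidden parent of $z$, and discard the fragment consisting of $z$ itself.

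In either case, $P$ is replaced by at most $b+2$ parts, each with at most one hole. Their outputs determine those of $P$; in the second case this holds because all causes feeding $z$ are fixed. At least $|U|/d^4-b\ge|U|/d^5$ causes remain free, so this is a step.

The $r$ clinks that a free cause had in $P$ now lie in at least two parts. If $P$ was closed, their weight falls from $3r-2$ to $3r-3$. If $P$ was open, it falls from $3r-1$ to at most $3r-2$.

*Freeze.* Suppose that some step makes one output of a part $P$ constant, and that every cause still free has a clink in $P$. Take that step. If $P$ is closed, delete it. If $P$ is open, close it by fixing its hole to the value that gives the other output. Only a constant output is lost, so the invariant holds. The weight of every free cause falls by at least 1.

*One of these steps is available.* Consider any of the first $3k-1$ steps, with the free set made spread by Prop. 4. Since $f$ is not constant in the context, the number $t$ of parts is positive. It also satisfies
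$$t\le1+(3k-2)(b+1)\le bL/12.$$
Put $m=2t+1$. From $\sqrt d\ge b^2L$ we get $\sqrt d\ge2bt$ and $\sqrt d\ge4m$.

Suppose that neither a split nor a freeze is available. Prop. 5 then gives a set $S$ of at least $md$ causes. Let $a=1-f(\rho,\bot)$, and use (1) to choose $m$ members of $S$ on an $a$-line. For $\lambda\in\{0,1\}^m$, let $x(\lambda)$ give value $a$ to the chosen causes marked by $\lambda$, leaving all other free causes inactive. By faithfulness,
$$f(\rho,x(\lambda))=a\ne f(\rho,\bot)\qquad\text{for every }\lambda\ne0. \tag{4}$$

Fix a part and, if it is open, a value of its hole. Let $\psi(\lambda)$ be the resulting output at $(\rho,x(\lambda))$. Only chosen causes with a clink in this part affect $\psi$. Number them $c_1,\dots,c_r$ in the order of Prop. 5, and number their coordinates of $\lambda$ accordingly.

Take any $j\le r$ and any $\lambda_1,\dots,\lambda_{j-1}$. Fix $c_1,\dots,c_{j-1}$ accordingly, leave $V_j$ free, and make the rest of $U$ inactive. This is a step by Prop. 3. Since $g_j$ confines $V_j$, the output in this context is a function of the single bit $g_j$. That function is not constant, as no freeze is available. It is therefore the identity or negation.

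By statement 3 of Prop. 5, the bit $g_j$ does not depend on $\lambda_1,\dots,\lambda_{j-1}$. Let $\gamma_j\in\{0,1\}$ indicate whether $g_j$ changes when $c_j$ goes from $\bot$ to $a$, with the rest of $V_j$ inactive. Then
$$\psi(\lambda_1,\dots,\lambda_j,0,\dots,0)=\psi(\lambda_1,\dots,\lambda_{j-1},0,\dots,0)\oplus\gamma_j\lambda_j.$$
By induction, $\psi(\lambda)\oplus\psi(0)$ is a linear form over $\mathrm{GF}(2)$.

There are at most $2t<m$ outputs, so some $\lambda\ne0$ is a common zero of all these forms. The assignments $x(\lambda)$ and $\bot$ then give the same outputs. By Eqn. (4), this contradicts the invariant.

Hence $3k-1$ steps can be taken. A cause that is still free after them has negative weight, which is impossible. □

## 7. Worst-Case Size of Tree Networks

We first extend the hard models to any number $n\ge d^L$ of causes. Take $\lfloor n/d^L\rfloor$ disjoint copies of $M(d,L)$. Merge their output gates into one dual gate, which also receives the remaining causes.

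Making all causes outside one copy inactive turns a network for this model into a network for that copy. Only the clinks of that copy remain. The copies contain at least $n/2$ causes, so Theorems 2 and 3 give a size greater than $nL/240$.

**Corollary 1.** *Fix $\eta\ge1$. Over NAT models with $n\ge2$ causes and at most $L$ levels, the worst-case size of a smallest exact MAX/MIN network is*
$$\Theta\big(n\min(L,\log n)\big).$$
*For $\eta=1$, the same holds for signed binary networks of any fixed in-degree $b\ge2$.*

Proof: The upper bound is Theorem 1. For the lower bound, take $d=256b^2$, with $b=2$ for MAX/MIN networks. Use the largest even number of levels not exceeding $\min(L,\log_dn)$. If that number is 0, the trivial bound $n$ for a single gate suffices. Otherwise, use the model above, with outcome 1 renamed $\eta$. Apply case 1 of Theorem 2, after Prop. 2 in the MAX/MIN case. □

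**Corollary 2.** *Fix $0<\theta\le1/2$, and let $2\le b\le(\log n)^{O(1)}$. For all large $n$, there is a NAT model with $n$ causes and a binary effect for which both of the following have size $\Theta(n\log n/\log\log n)$.*

1. *A smallest exact binary tree network of in-degree at most $b$.*
2. *A smallest signed binary tree network of in-degree at most $b$ and error at most $1/2-\theta$.*

Proof: Take $d=b^4\lceil\log_2n\rceil^2\lceil1/\theta\rceil^2$, and let $L$ be the largest even integer with $d^L\le n$. Then $L=\Theta(\log n/\log\log n)$. Theorem 3 and case 2 of Theorem 2 give $\Omega(nL)$, and Theorem 1 gives $O(nL)$. □

Three features of $M(d,L)$ can each be relaxed.

**Ternary causes.** Replace each cause by two binary causes at the same gate, with single-causal probabilities 0 and 1. Each value of the original cause is reproduced by activating at most one of the pair. A network for the binary model thus gives one for $M(d,L)$ with no greater size or in-degree. The asymptotic lower bounds therefore hold for the binary NAT models of [3].

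**Wide gates.** Consider the complete NAT with two inputs per gate and $2rL$ levels. Address its causes by bit strings, and divide the positions into $L$ consecutive groups of $2r$. In group $\ell$, fix the $r$ bits whose position differs in parity from $\ell$. The causes that agree with these fixed bits form a copy of $M(2^r,L)$ when the others are inactive. These copies partition the causes. Hence the $\Omega(n\log n)$ bound also holds for NATs with two-input gates.

**Extreme parameters.** Moving every single-causal probability by at most $\varepsilon/n$ changes the CPT by at most $\varepsilon$, as is seen by coupling the outcomes $y_i$. Theorems 2 and 3 tolerate a positive error. They therefore apply to a nonempty open set of models whose single-causal probabilities lie strictly between 0 and 1.

## 8. Conclusion

We determined how far the expressiveness advantage of NAT models extends over trees of conventional gates. When links between gates preserve or reverse order, exact expression by noisy-MAX and noisy-MIN gates takes $\Theta(\min(L,\log n))$ links per cause in the worst case. One extra hidden value, with unrestricted links, reduces this to one link per cause. For a binary effect, a gap of order $\log n/\log\log n$ remains against binary hidden variables of polylogarithmic in-degree, whatever their CPTs.

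The bounds are asymptotic, and their constants are too weak to matter at the sizes of current BNs. They concern the size of tree-shaped probabilistic representations. They do not bound inference time, and they do not cover shared hidden variables or the negative potentials of an MF.

Two questions remain open. One is whether the factor $\log\log n$ can be removed from the last two rows of Table 1. The other is whether a comparable bound holds when arbitrary CPTs and constant error are allowed together.
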